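# Large-Population Genetic Programming with One-point Crossover and Redundant Code Learns Where to Cut

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, one-point crossover, limit theorem, building blocks

## Abstract

Poli and Langdon argued that Genetic Programming (GP) with one-point crossover and point mutation settles on one program shape and then behaves as a genetic algorithm (GA). We show that this can fail and, for programs with redundant code, we determine the true limit. We assume fitness proportionate selection, a large population, a large inert part of the same shape in all programs, and functions supplied in several arities whose extra arguments are ignored. For every nondegenerate positive fitness function, a random initial population favouring one version of each function approaches an explicit mixture of shapes. With high probability it stays near that mixture for a time exponential in the population size. The mixture determines where crossover can cut, and it globally maximises the expected long-term gain from crossover. On Royal Road trees at small mutation rates, shapes converge above the building blocks and nowhere inside them. Without any added code, we prove that on even parity with XOR and NOT an infinite population never converges to one shape, for any positive crossover probability and any sufficiently small positive mutation rate.

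## 1 Introduction

GP searches a space of trees of many sizes and shapes, whereas a GA searches strings of one length. A basic question for the theory of GP is whether this difference lasts.

Poli and Langdon [17] introduced one-point crossover, which cuts both parents at the same place, and proved a schema theorem for it. They argued informally that, at small mutation rates, a run first chooses a shape and then optimises the labels on it as a GA would:

$$\lim_{t\to\infty}\mathrm{GP}_{\mathrm{1pt}}(t)=\mathrm{GA}.$$

They also suggested that the building block hypothesis might hold for this form of GP.

Their argument leaves out one effect. One-point crossover cannot cut below a node at which the parents have different arities. A rare arity therefore shelters the code beneath it, and is favoured wherever cutting that code does harm. So the distribution of shapes acts as a set of crossover rates, one for each link, and these rates evolve.

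We determine the outcome for programs with two kinds of redundant code: functions with ignored arguments, and a large inert part of fixed shape. Theorem 11 shows that a large population reaches the *globally optimal* rates among all those that a mixture of equivalent shapes can produce. This holds for every nondegenerate positive fitness function. A recursion on the tree says which nodes converge and which stay diverse, so it also decides when the limit is a GA. On Royal Road trees at small mutation rates it picks out exactly the building blocks. Theorem 15 shows that shapes can also fail to converge on a standard parity problem with no added code.

These are large-population results. Their constants depend on the problem and may be exponential in the size of the active code, and we make no claim of polynomial running time.

Section 2 reviews earlier work. Sections 3 and 4 define the programs, the operators and the gain from crossover. Section 5 derives the limit theorem, Section 6 works out its consequences and treats parity, and Section 7 concludes.

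## 2 Previous Work on the Limit of GP

### 2.1 Poli and Langdon's schema theorem

The bound in [17] has one disruption term for parents of different shapes and one for parents of the same shape. If a single shape fills the population, the first term vanishes and the GA schema theorem remains. The bound concerns one generation and does not show that this happens.

In a finite population, drift will eventually remove all shapes but one, and experiments do report that shapes freeze [11]. The question is whether selection and crossover assist this loss or resist it.

### 2.2 Exact models and runtime analyses

Poli [16] made the schema theorem exact. Poli, McPhee and Rowe [18] built a Markov chain model in the style of Vose [20]. These give the transition from one generation to the next. Mitavskiy and Rowe [13] found limiting schema frequencies under crossover alone. Runtime analyses such as [4, 12] treat particular problems, mostly with mutation only. We know of no earlier theorem giving the long-run distribution of shapes for general fitness when selection, one-point crossover and mutation all act.

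### 2.3 Self-adaptive crossover and modifier genes

Crossover points have been made to evolve by adding punctuation marks [19], parameter trees [2], explicit introns [15] or movable genes [8]. Altenberg [1] proposed that GP can improve its own evolvability. Our ignored arguments are related to explicit introns, but they act through the standard alignment rule.

The closest mathematics is the theory of genes that modify recombination. Karlin and McGregor [9] proposed that modifiers evolve towards higher mean fitness. This fails in general, and the outcome depends on epistasis and linkage [3, 6]. The effect of recombination at mutation–selection balance was studied by Eshel and Feldman [5], and chromosomal inversions can spread by suppressing recombination [10]. We borrow from this tradition the separation of time scales, the two-locus calculation in Section 6.2, and Fisher's reproductive value [7]. What we add is an exact solution, with convergence to a global optimum, for the tree of interacting modifiers that one-point crossover creates.

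## 3 Programs with Redundant Code

Fix finite function and terminal sets. We call a tree built from them a *core*. The *shape* of a tree is the tree with its labels erased (a hyperspace in [17]). We use a finite set $\mathcal S$ of core shapes closed under one-point crossover, for example all shapes of depth at most $D$, or a single shape. The fitness $f$ is any positive function of the core.

**Definition 1 (Versions).** *Let $K\ge2$ and let $a_{\max}$ be the largest arity. Each function of arity $a$ is supplied in $K$ versions. Version $j$ has arity $a+(j-1)a_{\max}$, and its extra arguments are single terminals which it ignores. An* active tree *is a core $h$ together with an assignment $\sigma$ of a version to each function node.*

The arity of a node thus determines both $a$ and $j$.

**Definition 2 (Program).** *A program has a fixed root function, of an arity shared by no other function, which returns its first argument. That argument is an active tree. The other arguments are inert subtrees whose shapes are the same in all programs. We write $L$ for the number of links outside the active tree, including the link above it.*

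The labels of ignored and inert nodes affect nothing, so we record only the *type* $\omega=(\sigma,h)$ of a program. The set $\Omega$ of types is finite and independent of $L$.

The $M$ initial programs are drawn independently. The core comes from a fixed distribution giving positive probability to every shape in $\mathcal S$. Each function node then receives version $j$ independently with probability $q_j$, where
$$q_1>q_2\ge\dots\ge q_K>0 .$$

## 4 Point Mutation, One-point Crossover and the Gain of a Link

A link is *common* to two programs if they have equal arities at every node from the root down to the upper end of the link. Each of the $M$ programs of the next generation is produced independently as follows.

**Selection.** Two parents are drawn independently, with probabilities proportional to fitness.

**Crossover.** With probability $p_c\in(0,1]$ a common link is chosen uniformly, and the first parent's subtree below it is replaced by the second parent's. Otherwise, or if there is no common link, the first parent is copied.

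**Mutation.** Each node, independently with probability $p_m\in(0,1)$, receives a uniformly chosen different label of the same arity, if there is one.

Let $U$ be the mutation matrix, acting on distributions, and put $A=U\,\mathrm{diag}(f)$. On the cores of one shape $G$ the matrix $A$ is positive, with Perron root $\lambda_G$. We assume that one shape $G^*$ has a larger root than all others, and call this root $\lambda$. On $G^*$ take positive vectors $\pi,\varphi$ with
$$A\pi=\lambda\pi,\qquad A^{\mathsf T}\varphi=\lambda\varphi,\qquad \sum_h\pi(h)=\langle\varphi,\pi\rangle=1 .$$
Without crossover, $\pi$ is the equilibrium population and $y=f\pi/\lambda$ is the distribution of a parent. Note that $Uy=\pi$. The *value* $\varphi(h)$ measures the long-run number of descendants of $h$.

**Definition 3 (Gain).** *For a link $e$ of $G^*$, let $y^e$ be the distribution of the offspring of two independent samples from $y$ crossed at $e$. The gain of $e$ is $b_e=\langle\varphi,Uy^e\rangle-1$.*

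The gain is the relative change in expected value caused by cutting at $e$ instead of copying. It always exceeds $-1$.

A link $e$ divides the function nodes of $G^*$ into three sets. The set $\mathrm{path}(e)$ runs from the root to the upper end of $e$, the set $\mathrm{below}(e)$ lies in the subtree under $e$, and $\mathrm{side}(e)$ contains the rest.

**Definition 4 (Mean Gain).** *A* mixture *$X$ is a distribution of version assignments on $G^*$. Let $a_e(X)$ be the probability that two independent samples from $X$ agree on $\mathrm{path}(e)$, that is, that $e$ is common to them. The mean gain of $X$ is*
$$\Phi(X)=\sum_e a_e(X)\,b_e .$$

**Definition 5 (Score).** *Put $\Phi_w^*=0$ for each leaf $w$ of $G^*$. Working upwards, put for each function node $v$*
$$\beta_v=\sum_{w\text{ child of }v}\bigl(b_{vw}+\Phi^*_w\bigr),\qquad \Phi^*_v=\max(\beta_v,\ \beta_v/K),\tag{1}$$
*where $vw$ is the link from $v$ to $w$. We call $\beta_v$ the score of $v$. The node is* fixed *if $\beta_v>0$ and* mixed *if $\beta_v<0$. The fitness function is* nondegenerate *if $G^*$ is unique and no score is zero.*

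Let $X^*$ be the mixture in which every fixed node has version 1 and the mixed nodes have independent uniform versions. Write $\Phi^*$ for $\Phi^*_v$ at the root of $G^*$.

**Lemma 6 (Optimality).** *For nondegenerate $f$, every mixture satisfies $\Phi(X)\le\Phi(X^*)=\Phi^*$.*

*Proof.* Let $E_v$ be the set of links in the subtree rooted at $v$, and let $\Phi_v$ be the mean gain computed on that subtree alone. Suppose version $j$ has frequency $z_j$ at $v$, and let $X^{w|j}$ be the conditional mixture on the subtree of a child $w$. Then
$$\Phi_v(X)=\sum_j z_j^2\sum_w\bigl(b_{vw}+\Phi_w(X^{w|j})\bigr).\tag{2}$$
By induction each inner sum is at most $\beta_v$. Also $1/K\le\sum_jz_j^2\le1$. Hence $\Phi_v(X)\le\Phi_v^*$, with equality for $X^*$. ∎

The links from $v$ to its children share one value of $a_e(X^*)$, which we call $a(v)$. It is the product of a factor $1/K$ for each mixed node from the root to $v$. Unfolding (1) gives
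$$\sum_{e\in E_v}a_e(X^*)\,b_e=a(v)\,\beta_v.\tag{3}$$

## 5 GP Limit Theorem

Let $P_t$ be the distribution of types in generation $t$, let $\bar f(t)$ be its mean fitness, and let $Y_t=fP_t/\bar f(t)$. Put $\varepsilon=1/L$. In this section $f$ is nondegenerate and $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $L$, $M$ or $t$.

### 5.1 Effect of a Finite Population

Write $\omega\times_e\omega'$ for the offspring of two types crossed at $e$, and define
$$Q(Y)=\sum_{\omega,\omega'}Y(\omega)Y(\omega')\sum_e\bigl(\delta_{\omega\times_e\omega'}-\delta_\omega\bigr),$$
where $e$ ranges over the core links common to the two programs.

**Lemma 7 (One Generation).** *With probability at least $1-Ce^{-cM\varepsilon^4}$, the distribution $P_0$ is within $\varepsilon^2$ of its expectation and, for all $t\le e^{cM\varepsilon^4}$,*
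$$P_{t+1}=UY_t+p_c\varepsilon\,UQ(Y_t)+O(\varepsilon^2).\tag{4}$$

*Proof.* Two parents have $L+O(1)$ common links, so each is cut with probability $p_c\varepsilon+O(\varepsilon^2)$. A cut in ignored or inert code leaves the type unchanged. The cut above the active tree replaces $\omega$ by $\omega'$. Its probability is symmetric in the parents, so its net effect is zero. Thus (4) holds for the conditional expectation of $P_{t+1}$.

Given $P_t$, the offspring are independent. By Hoeffding's inequality, their empirical distribution is farther than $\varepsilon^2$ from its expectation in $\ell_1$ with probability at most $2|\Omega|\exp(-2M\varepsilon^4/|\Omega|^2)$. The same holds for $P_0$. A union bound completes the proof. ∎

For the rest of the section we work on this event and within this time range.

### 5.2 Effect of Selection and Point Mutation

For a signed measure $P$ on $\Omega$, let
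$$V(P)(\sigma)=\sum_{h\text{ of shape }G^*}\varphi(h)P(\sigma,h)$$
be the value carried by the assignment $\sigma$. Put
$$\nu_t=\sum_\sigma V(P_t)(\sigma),\qquad Z_t=P_t/\nu_t,\qquad X_t=V(Z_t).$$
Then $X_t$ is a mixture.

Write $X[\sigma;S]$ for the mass that $X$ gives to assignments agreeing with $\sigma$ on the set $S$. Define two bilinear maps and a vector field:
$$R_e(X,X')(\sigma)=X[\sigma;\mathrm{path}(e)\cup\mathrm{side}(e)]\;X'[\sigma;\mathrm{path}(e)\cup\mathrm{below}(e)],$$
$$N_e(X,X')(\sigma)=X(\sigma)\;X'[\sigma;\mathrm{path}(e)],$$
$$\Gamma(X)=\sum_e\bigl[(1+b_e)R_e(X,X)-N_e(X,X)\bigr]-\Phi(X)X .\tag{5}$$
Here $R_e$ counts the offspring made by cuts at $e$, and $N_e$ counts the first parents they replace. For a mixture $X$, both $R_e(X,X)$ and $N_e(X,X)$ have total mass $a_e(X)$.

**Lemma 8 (Two Time Scales).** *The numbers $\nu_t$ are bounded away from $0$ and $\infty$, and there is a $\theta\in(0,1)$ such that*
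$$P_t=X_t\otimes\pi+O(\theta^t+\varepsilon),\tag{6}$$
$$X_{t+1}=X_t+p_c\varepsilon\,\Gamma(X_t)+O(\varepsilon\theta^t+\varepsilon^2),\tag{7}$$
$$\log\bar f(t)=\log\lambda+p_c\varepsilon\,\Phi(X_t)+\log(\nu_t/\nu_{t+1})+O(\varepsilon\theta^t+\varepsilon^2).\tag{8}$$

*Proof.* The projection $\Pi P=V(P)\otimes\pi$ satisfies $A\Pi=\Pi A=\lambda\Pi$. On $\ker\Pi$ the spectral radius of $A$ is below $\lambda$, by the Perron–Frobenius theorem and the uniqueness of $G^*$. Choose a norm and $\theta\in(0,1)$ with $|AP|\le\theta\lambda|P|$ on $\ker\Pi$.

Put $r_t=|Z_t-X_t\otimes\pi|$ and
$$\kappa_t=\frac{\bar f(t)}{\lambda\nu_t}=\frac{\langle f,Z_t\rangle}{\lambda}=1+O(r_t).$$
Multiplying (4) by $\kappa_t$ gives
$$\kappa_t\nu_{t+1}Z_{t+1}=AZ_t/\lambda+\kappa_t\bigl(p_c\varepsilon\,UQ(Y_t)+O(\varepsilon^2)\bigr).\tag{9}$$
The initial distribution charges $G^*$, so $r_0\le\bar r$ for some constant $\bar r$. Suppose $r_t\le\bar r+1$. Applying $V$ to (9) and summing over $\sigma$ gives $\kappa_t\nu_{t+1}=1+O(\varepsilon)$. Applying $I-\Pi$ then gives $r_{t+1}\le\theta r_t+O(\varepsilon)$. By induction the supposition always holds, and $r_t=O(\theta^t+\varepsilon)$.

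We have $\nu_t\le\max\varphi$, while $1/\nu_t$ is the mass of $Z_t$, which is $1+O(r_t)$. This gives the bounds on $\nu_t$ and (6).

It follows that $Y_t=X_t\otimes y+O(r_t)$. Under $X\otimes y$ labels are independent of versions, so
$$Q(X\otimes y)=\sum_e\bigl[R_e(X,X)\otimes y^e-N_e(X,X)\otimes y\bigr].$$
Since $\langle\varphi,Uy^e\rangle=1+b_e$ and $\langle\varphi,Uy\rangle=1$, applying $V$ to (9) yields
$$\kappa_t\nu_{t+1}X_{t+1}=X_t+p_c\varepsilon\bigl[\Gamma(X_t)+\Phi(X_t)X_t\bigr]+O(\varepsilon r_t+\varepsilon^2).$$
Summing over $\sigma$ gives $\kappa_t\nu_{t+1}=1+p_c\varepsilon\Phi(X_t)+O(\varepsilon r_t+\varepsilon^2)$. Dividing by this proves (7), and taking its logarithm proves (8). ∎

Lemmas 7 and 8 hold uniformly for $p_c\in[0,1]$, and their proofs also apply when $K=1$.

### 5.3 Effect of One-point Crossover

By (7), the mixture follows the differential equation $\dot X=\Gamma(X)$. This equation is nonlinear, but it can be solved one node at a time.

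**Lemma 9 (Exact Solution).** *The solution of $\dot X=\Gamma(X)$ that starts from independent versions with probabilities $q_j$ converges to $X^*$.*

*Proof.* The equation makes sense on the subtree of any function node $v$, using only the links in $E_v$. Call its solution $X^v(\tau)$. We show, by induction from the leaves, that $X^v$ tends to the restriction of $X^*$.

Let $w$ range over the children of $v$, a leaf having the trivial mixture. Put
$$B(\tau)=\sum_w\bigl(b_{vw}+\Phi_w(X^w(\tau))\bigr).$$
By induction $B(\tau)\to\beta_v$. We look for a solution in which the subtrees under version $j$ evolve on their own clock $\tau_j$:
$$X^v(\tau)=\sum_j z_j(\tau)\;\delta_j\otimes\bigotimes_wX^w(\tau_j(\tau)).\tag{10}$$

Evaluate (5) at an assignment $\sigma$ with version $j$ at $v$. For a link from $v$ to a child, both $R_e$ and $N_e$ equal $z_jX^v(\sigma)$. For $e\in E_w$, each equals $z_j^2$ times the corresponding term for $X^w(\tau_j)$, times the factors of the other children. The bracketed terms of (5) for $X^w$ add up to $\dot X^w+\Phi_w(X^w)X^w$. Using (2), we obtain
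$$\Gamma(X^v)(\sigma)=\Bigl[z_jB(\tau_j)-\sum_iz_i^2B(\tau_i)\Bigr]X^v(\sigma)+z_j^2\,\frac{d}{d\tau_j}\prod_wX^w(\tau_j)(\sigma_w),$$
where $\sigma_w$ is the restriction of $\sigma$ to the subtree of $w$. So (10) is the solution provided that
$$\dot z_j=z_j\Bigl[z_jB(\tau_j)-\sum_iz_i^2B(\tau_i)\Bigr],\qquad\dot\tau_j=z_j,\qquad z_j(0)=q_j,\quad\tau_j(0)=0.\tag{11}$$

Let $\Theta$ be the inverse of the function
$$x\mapsto\int_0^x\exp\Bigl(-\int_0^{x'}B\Bigr)dx'.$$
It increases from $0$ to $\infty$ on an interval $[0,s^*)$, and satisfies
$$\Theta'=\exp\int_0^\Theta B,\qquad \Theta''=B(\Theta)\,\Theta'^2 .$$
For $0\le s<s^*/q_1$ set
$$\tau_j=\Theta(q_js),\qquad\tau=\sum_j\tau_j,\qquad n_j=q_j\Theta'(q_js),\qquad z_j=\frac{n_j}{\sum_in_i}.$$
Then $\tau$ runs through $[0,\infty)$. We have $d\tau_j/ds=n_j$ and $d\log n_j/ds=n_jB(\tau_j)$. Dividing by $d\tau/ds=\sum_in_i$ gives (11).

*If $\beta_v>0$*, then $s^*<\infty$. As $s\uparrow s^*/q_1$, both $\tau_1$ and $n_1$ tend to infinity. The other $n_j$ stay bounded, because $q_j<q_1$. Hence $z_1\to1$.

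*If $\beta_v<0$*, then $s^*=\infty$ and every $\tau_j\to\infty$. Since $(1/\Theta')'=-B(\Theta)\to|\beta_v|$, we have $s\Theta'(s)\to1/|\beta_v|$. Therefore $sn_j\to1/|\beta_v|$ for every $j$, and $z_j\to1/K$.

In both cases (10) tends to the restriction of $X^*$. ∎

### 5.4 Stability of the Limit

As the limit of a solution, $X^*$ is a zero of $\Gamma$. Sampling errors take the population out of the family (10), so we need stability in every direction.

**Lemma 10 (Stability).** *On the signed measures of total mass zero, every eigenvalue of the derivative of $\Gamma$ at $X^*$ is negative.*

*Proof.* Write $X^*=\bigotimes_vX^*_v$ and $a_e=a_e(X^*)$. For a set $S$ of function nodes, let $W_S$ be spanned by the products $\xi=\bigotimes_v\xi_v$ in which $\xi_v$ has mass zero for $v\in S$ and equals $X^*_v$ otherwise. The measures of mass zero form the direct sum of the $W_S$ with $S\ne\emptyset$. The derivative preserves this space, since $\Gamma(X)$ has mass zero whenever $X$ has mass one.

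For such a product, obtain $\xi^e$ from $\xi$ by multiplying each factor on $\mathrm{path}(e)$ pointwise by $X^*_v$. The definitions give
$$R_e(\xi,X^*)=\mathbf 1\{S\cap\mathrm{below}(e)=\emptyset\}\,\xi^e,\qquad N_e(\xi,X^*)=\xi^e,$$
$$R_e(X^*,\xi)=\mathbf 1\{S\cap\mathrm{side}(e)=\emptyset\}\,\xi^e,\qquad N_e(X^*,\xi)=\mathbf 1\{S\subseteq\mathrm{path}(e)\}\,\xi^e .$$
If $\mathrm{path}(e)$ contains a fixed node $v\in S$, the factor at $v$ becomes a multiple of $X^*_v$. Then $\xi^e\in W_{S'}$ for a proper subset $S'$ of $S$. Otherwise $\xi^e=a_e\xi$. The last term of (5) contributes $-\sum_ea_eb_e\,\xi$ and a multiple of $X^*\in W_\emptyset$.

The derivative is therefore triangular with respect to inclusion of sets. Its diagonal block on $W_S$ is the scalar $\sum_ea_ec_e$, where $c_e$ is given by the first of the following cases that applies:

1. $c_e=-b_e$ if $\mathrm{path}(e)$ contains a fixed node of $S$;
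2. $c_e=b_e$ if $S\subseteq\mathrm{path}(e)$;
3. $c_e=-(1+b_e)$ if $S$ meets both $\mathrm{below}(e)$ and $\mathrm{side}(e)$;
4. $c_e=0$ otherwise.

The links in case 1 form the disjoint sets $E_v$, where $v$ runs over the topmost fixed nodes of $S$. By (3), each such set contributes $-a(v)\beta_v<0$.

Case 2 occurs exactly when $S$ has no fixed node and lies on one path from the root. Its links then form $E_v$ for the lowest $v\in S$. This node is mixed, so they contribute $a(v)\beta_v<0$.

Every link in case 3 contributes a negative amount. If neither case 1 nor case 2 occurs, then $S$ contains two nodes, neither an ancestor of the other, and the link above either of them is in case 3.

So the sum is negative for every nonempty $S$. ∎

### 5.5 Theorem

**Theorem 11 (GP Limit Theorem).** *Consider generational GP with the programs and initialisation of Section 3, the operators of Section 4, and a nondegenerate positive fitness function. There are constants $c,C,L_0>0$ such that, for all $L\ge L_0$ and all $M$, the following holds with probability at least $1-Ce^{-cM/L^4}$. For every $t$ with $1\le t\le e^{cM/L^4}$,*
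$$\|P_t-X^*\otimes\pi\|_1\le C\Bigl(e^{-ct/L}+\frac1L\Bigr),\tag{12}$$
$$\Bigl|\frac1t\sum_{i<t}\log\bar f(i)-\log\lambda-\frac{p_c\Phi^*}{L}\Bigr|\le C\Bigl(\frac1{L^2}+\frac1t\Bigr).\tag{13}$$
*The mixture $X^*$ maximises the mean gain over all mixtures. It is uniform on $K^d$ shapes, where $d$ is the number of nodes of negative score. In particular, it consists of one shape if and only if every score is positive.*

*Proof.* By Lemma 10 and Lyapunov's theorem, there are a Euclidean norm and $\alpha,\delta>0$ such that, for all small $\varepsilon$,
$$|X+p_c\varepsilon\Gamma(X)-X^*|\le(1-\alpha\varepsilon)|X-X^*|$$
for every mixture $X$ within $\delta$ of $X^*$. By Lemma 9, choose $\tau_0$ with $|X(\tau_0)-X^*|<\delta/4$, and put $t_0=\lceil\tau_0/(p_c\varepsilon)\rceil$.

We have $X_0=X(0)+O(\varepsilon^2)$, and the errors in (7) up to time $t_0$ sum to $O(\varepsilon)$. Gronwall's inequality gives $X_{t_0}=X(\tau_0)+O(\varepsilon)$, which is within $\delta/2$ of $X^*$. Induction using (7) then gives, for $t\ge t_0$,
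$$|X_t-X^*|\le\frac\delta2(1-\alpha\varepsilon)^{t-t_0}+C\sum_{i=t_0}^{t-1}(1-\alpha\varepsilon)^{t-1-i}(\varepsilon\theta^i+\varepsilon^2).$$
The sum is $O(\varepsilon)$, so the right side stays below $\delta$ and the induction continues.

Hence $X_t-X^*=O(e^{-\alpha\varepsilon t}+\varepsilon)$ throughout the time range. With (6) this proves (12). Summing (8), in which the terms $\log(\nu_t/\nu_{t+1})$ telescope, proves (13). The remaining claims follow from Lemma 6 and the definition of $X^*$. ∎

## 6 Discussion

### 6.1 Early and late stages of a run

A run has two stages, but they differ from those proposed in [17]. By (6), the core shape and the distribution of labels settle together, to accuracy $O(1/L)$, in $O(\log L)$ generations. By (7), the versions have hardly moved by then. The competition between equivalent shapes comes afterwards and takes of order $L$ generations.

Equation (11) gives an exact form to the level-by-level effect described in [17]. The clock of a subtree runs at a speed equal to the frequency of the arities above it, so deep levels move slowly while upper levels are diverse. However, convergence skips every node of negative score.

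### 6.2 Building blocks

Suppose that there is one core shape, that each mutable node has two labels, and that the optimum is unique. Identify a core with its set $S$ of wrong labels, and let $w_S$ be its fitness divided by the optimal fitness. We claim that, as $p=p_m\to0$,
$$b_e=-p^2\sum_{\substack{u\text{ under }e\\ v\text{ not under }e}}d_{uv}+O(p^3),\qquad d_{uv}=\frac{w_{uv}-w_uw_v}{(1-w_u)(1-w_v)(1-w_{uv})},\tag{14}$$
where $u,v$ range over mutable nodes.

At $p=0$ the largest eigenvalue of $A$ is simple, so $y$ and $\varphi$ are analytic in $p$. Comparing successive powers of $p$ in $\lambda y=\mathrm{diag}(f)Uy$ gives $y(S)=O(p^{|S|})$ and
$$y(u)=\frac{p\,w_u}{1-w_u}+O(p^2),\qquad y(uv)=\frac{w_{uv}}{1-w_{uv}}\bigl(p\,y(u)+p\,y(v)+p^2\bigr)+O(p^3).$$
Hence $y(uv)-y(u)y(v)=p^2d_{uv}+O(p^3)$.

The distribution $y^e$ is the product of the marginals of $y$ on the two sides of $e$, so $y^e-y=O(p^2)$. At $S=\emptyset$ this difference is minus the covariance of the events "some error under $e$" and "some error elsewhere". It therefore equals $-p^2\sum d_{uv}+O(p^3)$. Finally, $b_e=\langle U^{\mathsf T}\varphi,\,y^e-y\rangle$ and $U^{\mathsf T}\varphi=\mathbf 1_{\{\emptyset\}}+O(p)$. This proves (14).

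For additive fitness every $d_{uv}$ is negative. If every link separates two mutable nodes, all scores are then positive for small $p_m$, and the limit is a GA. Building blocks change this.

Following [14], define a *Royal Road tree* as follows. The core is a full binary tree with $mk$ leaves, where $m\ge4$ and $k\ge2$ are powers of two. There is one binary function, and the terminals are 0 and 1. The *blocks* are the $m$ subtrees with $k$ leaves. Fitness is one plus the number of blocks whose leaves are all 1.

**Corollary 12 (Building Blocks).** *On a Royal Road tree, for every $K\ge2$ and all sufficiently small $p_m$, Theorem 11 applies. Every node above the blocks is fixed, and every function node of a block is mixed. In the limit, all links down to the roots of the blocks are common to both parents, whereas a link on the $i$-th level inside a block is common with probability $K^{-i}$. Moreover,*
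$$\Phi^*>\max\Bigl(0,\ \sum_eb_e\Bigr).$$

*Proof.* For two leaves of one block $d_{uv}=m(m+1)$. For leaves of different blocks $d_{uv}=-(m+1)/2$. Measure gains in units of $p^2(m+1)/2$ and let $p\to0$. By (14), a link with $j$ leaves under it has gain
$$j(mk-j)>0\quad\text{if }j\ge k,\qquad -j\bigl[k+m(k-2j)\bigr]<0\quad\text{if }j\le k/2 .$$
So every function node of a block has negative score. The score of a block's root is
$$-k^2\sum_{i=0}^{\log_2k-1}K^{-i}\bigl[1+m(1-2^{-i})\bigr]\ \ge\ -k^2\Bigl(2+\frac{2m}3\Bigr).$$
The parent of two blocks therefore has score at least
$$2k^2(m-1)-k^2\Bigl(2+\frac{2m}3\Bigr)=k^2\Bigl(\frac{4m}3-4\Bigr)>0 .$$
Higher scores are sums of positive terms. These strict signs persist for small $p$.

Finally, $\Phi^*$ is the score of the root, so it is positive. It exceeds $\sum_eb_e$ because it gives the positive gains weight 1 and the negative gains smaller weights. ∎

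Neither the operators nor the initial population need contain any information about $k$. The boundary between converged and diverse nodes is found from fitness alone.

For comparison, apply (8) with $K=1$. The one-shape GA with crossover probability $p_c'$ has average log mean fitness
$$\log\lambda+\frac{p_c'}{L}\sum_eb_e+O(L^{-2}+t^{-1}).$$
So for large $L$, $t/L$ and $M$, GP with $p_c=1$ does better than this GA at *every* crossover probability. The margin is small, of order $1/L$.

### 6.3 Weak selection

**Corollary 13 (Weak Selection).** *Take one core shape, $p_m<1/2$, and $f=1+sg$, where $g$ is not a sum of functions of single nodes. For all sufficiently small $s>0$, some score is negative. So, if $f$ is nondegenerate, the limit in Theorem 11 has more than one shape.*

*Proof.* Write $g=\sum_Sg_S$ for the orthogonal decomposition, under uniform labels, into interactions among sets $S$ of mutable nodes. The matrix $U$ is symmetric, and $Ug_S=\mu_Sg_S$ with $0<\mu_S<1$ for $S\neq\emptyset$. Regard $y$ as a density with respect to uniform labels. Expanding the eigenvector equations gives
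$$y=1+s\sum_{S\ne\emptyset}\frac{g_S}{1-\mu_S}+O(s^2),\qquad U\varphi=1+s\sum_{S\ne\emptyset}\frac{\mu_S\,g_S}{1-\mu_S}+O(s^2).$$
To first order, passing from $y$ to $y^e$ deletes the terms whose set $S$ is split by $e$. Since $y^e-y$ has mean zero,
$$b_e=-s^2\sum_{S\text{ split by }e}\frac{\mu_S\|g_S\|^2}{(1-\mu_S)^2}+O(s^3).\tag{15}$$
Some $g_S$ with $|S|\ge2$ is nonzero, and some link splits this $S$. Thus $\sum_eb_e<0$ for small $s$. If no score were negative, (1) would make this sum equal to the score of the root, a contradiction. ∎

Equation (15) also shows that almost every positive $f$ is nondegenerate, provided each core arity, including zero, has at least two labels and $p_m<1/2$. For each pattern of signs in (1), a score is a fixed positive combination of gains. Such a combination is analytic in $f$, and by (15) it is negative somewhere, so its zeros form a null set. Ties between the $\lambda_G$ are also null, because rescaling $f$ on one shape rescales only that shape's root.

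### 6.4 Programs without added code

We now drop Definitions 1 and 2 and apply the operators of Section 4 to ordinary trees. The functions are XOR and NOT, and there are $n\ge2$ input variables. Fitness is the fraction of the $2^n$ cases of even-$n$-parity answered correctly. Depth is at most $D$, where $D\ge\lceil\log_2n\rceil+1$.

Only leaves can mutate. Fitness is $1/2$ or $1$ on shapes with an odd number of NOTs, and $0$ or $1/2$ on the others. A solution needs at least $n$ leaves.

Call a shape *minimal* if it has $n$ leaves and an odd number of NOTs. There are minimal shapes with each of the root arities 1 and 2. They all have the same Perron root, which we denote by $\lambda$ in this subsection. In the *infinite-population model*, $P_{t+1}$ is the distribution of one offspring of $P_t$.

**Lemma 14 (One Shape Does Worse than Mutation Alone).** *Fix $n$, $D$ and $p_c\in(0,1]$. For all sufficiently small $p=p_m>0$ there are $C$ and $\gamma<\lambda$ such that every infinite-population run on a single shape satisfies $\prod_{t<T}\bar f(t)\le C\gamma^T$ for all $T$.*

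*Proof.* On a minimal shape, restrict $A$ to a solution and its single mutants, and drop the transitions between different mutants. This shows that $\lambda$ is at least the Perron root of
$$(1-p)^{n-1}\begin{pmatrix}1-p&\dfrac{p}{2(n-1)}\\[2mm] np&\dfrac{1-p}2\end{pmatrix}.$$
Therefore
$$\lambda\ge(1-p)^n+\frac{np^2}{n-1}-O(p^3).\tag{16}$$
On a shape without solutions $\bar f\le1/2$, which suffices. So take a shape with $\ell\ge n$ leaves that contains a solution $h$.

*Behaviour near a solution.* For a set $S$ of leaves, let $\rho_S$ be $p_c$ times the fraction of links that split $S$. At $p=0$, linearise the one-generation map at $\delta_h$. A mutant $h'$ differing from $h$ on $S$ reproduces itself at rate $f(h')(1-\rho_S)$, and otherwise yields mutants on smaller sets. This rate is $1/2$ if $|S|=1$ and is below 1 if $|S|\ge2$.

So the map contracts a neighbourhood of $\delta_h$ in a suitable norm. For small $p$ a fixed such neighbourhood remains invariant and is contracted to a fixed point $P=\delta_h+O(p)$.

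*Fitness at the fixed point.* Let $W=1-O(p)$ be the mean fitness of $P$. Let $Y$ and $Y'$ be the distributions after selection and after crossover. A subscript $S$ denotes the probability that all leaves in $S$ differ from $h$.

These probabilities are $O(p^{|S|})$. This is clear for $|S|=1$. For larger $S$ it follows by induction from
$$Y'_S=(1-\rho_S)Y_S+O(p^{|S|}),\qquad P_S\le Y'_S+O(p^{|S|}),\qquad Y_S\le P_S/W .$$
For one leaf, $Y'_u=Y_u$, $P_u=Y_u+p+O(p^2)$ and $Y_u=P_u/2+O(p^2)$. Hence $Y_u=p+O(p^2)$. For two leaves,
$$Y_{uv}\ge\tfrac12P_{uv}\ge\tfrac12\bigl(pY_u+pY_v+p^2\bigr)-O(p^3)=\tfrac32p^2-O(p^3).$$
The covariance calculation of Section 6.2 now gives, for some $c>0$,
$$Y'(h)=Y(h)-\sum_{u<v}\rho_{uv}(Y_{uv}-Y_uY_v)+O(p^3)\le Y(h)-cp^2 .$$
Counting the mutations that keep or restore $h$,
$$WY(h)=P(h)=(1-p)^\ell\,Y'(h)+\frac{\ell p^2}{n-1}+O(p^3).$$
Hence
$$W\le(1-p)^\ell+\frac{\ell p^2}{n-1}-cp^2+O(p^3).$$
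By (16), $W<\lambda$ for small $p$. The gap is of first order if $\ell>n$ and of second order if $\ell=n$.

*Behaviour elsewhere.* At $p=0$, the equality $\bar f(t)\bar f(t+1)=1$ holds only if $P_t$ is concentrated on one solution. Indeed, crossing two different solutions just above a leaf where they differ gives a non-solution. By compactness there is an $\eta>0$ such that, for all small $p$, we have $\bar f(t)\bar f(t+1)\le1-\eta$ whenever $P_t$ lies outside the neighbourhoods above.

Once a run enters such a neighbourhood, its mean fitness tends to the corresponding $W$ at a uniform geometric rate. Take $\gamma$ to be the largest of $1/2$ and the finitely many numbers $\sqrt{1-\eta}$ and $W$. ∎

**Theorem 15 (Parity).** *For this problem, fix $n$, $D$ and any $p_c\in(0,1]$, and let $p_m>0$ be sufficiently small.*

*(a) Start the infinite-population model from any distribution that is positive on all programs of depth at most $D$, as with ramped half-and-half initialisation of minimum depth 0. Then no shape has frequency tending to 1.*

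*(b) Draw $M$ initial programs independently from a fixed distribution on two minimal shapes with different root arities, each of positive probability. There are $c,C>0$ such that, with probability at least $1-Ce^{-cM}$, both shapes survive for $e^{cM}$ generations.*

*Proof.* Given a shape $G$, take a minimal shape $G'$ with a different root arity. Let $V_t$ be the total value of the programs of shape $G'$, computed with the left Perron vector of $G'$. Let $x_t$ be the probability that a parent has the root arity of $G'$. Parents with different root arities have no common link, so in the infinite-population model
$$V_{t+1}\ge(1-x_t)\,\frac{\lambda}{\bar f(t)}\,V_t .$$
After one round of mutation, mean fitness is at least a positive constant. The one-generation map is uniformly continuous wherever mean fitness is bounded below.

Choose $T$ with $\lambda^T\ge4C\gamma^T$ in Lemma 14. By continuity there is a $\delta>0$ such that, for $t\ge1$,
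$$V_{t+T}\ge2V_t\quad\text{whenever $G$ has frequency at least $1-\delta$ at time $t$.}\tag{17}$$
In (a), $V_t$ is bounded. It is also positive, because a program crossed with itself is reproduced. So the condition in (17) cannot hold for all large $t$.

In (b), no other shape can arise and fitness is at least $1/2$. Thus (17) holds from any state, and with either shape in the role of $G'$. The value of each shape is comparable to its frequency, which falls by at most a factor 2 per generation. Consequently, for small enough $\delta'>0$, a value of at least $\delta'$ becomes at least $2\delta'$ after $T$ deterministic steps: small values double, and larger ones lose only a bounded factor.

Take $\delta'$ also below half of each expected initial value. By Hoeffding's inequality and continuity, the finite population follows any $T$ steps with an error in value below $\delta'$, except with probability exponentially small in $M$. A union bound keeps both values at least $\delta'$ at all multiples of $T$, for an exponentially long time. A lost shape cannot reappear, so both are present throughout. ∎

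### 6.5 Interpretation

Poli and Langdon presented convergence to a GA and the building block hypothesis as parts of one picture. In the setting of Theorem 11 the two pull in opposite directions. By (14), at small mutation rates a cut loses value when it separates labels that are worth more together than apart. Where such losses dominate, the score is negative and selection keeps the shape diverse. That diversity is what protects the block from crossover.

This does not contradict the experiments in which shapes freeze. The force that maintains diversity is weak, and the theorems need a population large enough for it to overcome drift.

## 7 Conclusions

We have determined the long-run behaviour of large-population GP with one-point crossover and point mutation, for programs with versioned functions and a large common inert part, and for every nondegenerate positive fitness function. The population approaches the mixture of shapes that maximises the mean gain from crossover, and this mixture is a single shape exactly when every score is positive. On Royal Road trees at small mutation rates it marks out the building blocks. The parity theorem shows that shapes can fail to converge with ordinary primitives and any positive crossover probability.

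Two questions remain open. Without inert code, closing one link raises the probability of cutting the others, and we do not know whether the limit is still optimal. We also do not know when a population of size polynomial in the active code is enough.
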